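# The optimal convergence rate of subspace methods for large-scale bound constrained quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast a method for bound constrained optimization can converge if its subproblems omit almost all of the bounds. The objective is a convex quadratic in $n$ variables whose Hessian has known eigenvalue bounds of ratio $\kappa$. It is accessed only through queries. A query minimizes exactly the objective plus any convex quadratic over any affine subspace, subject to at most $r$ linear inequalities. For fixed $\kappa$ and $T$, with $n\to\infty$ and $r=o(n)$, the best worst-case reduction of a primal-dual error in $T$ queries tends to $((\sqrt\kappa-1)/(\sqrt\kappa+1))^T$. The lower bound holds for randomized methods, even with $o(n)$ bits of arbitrary advice, and the Peaceman–Rachford method attains it. If $r$ is proportional to $n$, a randomized variant of that method has a strictly better rate.

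*Key words and phrases.* Subspace method, bound constrained optimization, projected search, large-scale problem, lower bound, randomized algorithm.

## 1. Introduction

We study the problem

$$\text{minimize}\quad f(x)=\tfrac12x^TGx+c^Tx \tag{1.1}$$

$$\text{subject to}\quad x\in\Omega=[0,1]^n, \tag{1.2}$$

where $n$ is large and $G$ is symmetric with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, $\kappa>1$. Any known positive eigenvalue bounds can be put in this form by scaling $f$. We call this class of functions $\mathcal F(n,\kappa)$ and write

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Many methods avoid subproblems with inequality constraints, among them the projected Newton method [2] and the primal-dual active set method [8]. The subspace limited memory quasi-Newton (SLMQN) algorithm of Ni and Yuan [14] is built on this principle. It joins a quasi-Newton step in the inactive variables to gradient steps in the active ones. Ni and Yuan note that the gradient steps stand in the way of a superlinear convergence guarantee, and they suggest looking for techniques that remove this slowness. For a fixed problem, Newton methods can converge superlinearly [8], [10]. For a large-scale method one would like a guarantee that does not deteriorate with $n$.

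The classical lower bounds do not exclude such a guarantee. The factor $q$ limits gradient methods on unconstrained quadratics [12], [13], and bounds of the same order have recently been proved for randomized methods [5], [16]. But one Newton step solves all of those examples. Lower bounds for second-order oracles [1] and proximal oracles [18] use unknown nonquadratic functions, whereas here the only nonlinearity is a known box. Kornowski and Shamir [9] treat the known simplex, for deterministic methods that use matrix-vector products. On the positive side, Giselsson and Boyd [7] proved that the Peaceman–Rachford method [11] converges with factor $q$, and that this is tight within the Douglas–Rachford family.

In this paper we show that, as $n\to\infty$, the factor $q$ is optimal among all methods that learn about $f$ by exact minimization over subspaces. It remains optimal if the method is randomized, keeps $o(n)$ inequalities in every subproblem, and receives $o(n)$ bits of advice, such as the optimal status of $o(n)$ variables. The probability of beating it by a fixed margin is exponentially small in $n$. In particular, exact reduced Hessians, exact projected searches and new active set rules cannot give SLMQN a superlinear rate that is uniform in $n$. The condition $o(n)$ is sharp, since keeping any fixed fraction of the bounds gives a better rate.

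Our examples contain the tridiagonal chain of [13]. The idea of hiding a low-rank matrix under a Gaussian one, and controlling the queries by a truncated likelihood ratio, is due to Simchowitz, El Alaoui and Recht [17], who considered matrix-vector products. We add two ingredients. The first is a chain along which a linear solve advances by only one link. The second is a change of variables that applies to exact subspace minimization.

Section 2 describes the algorithms. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 discusses their scope.

## 2. Algorithms

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Let $g(x)=Gx+c$ and $z(x)=x-g(x)$, and let $P_\Omega$ be the projection onto $\Omega$. The solution is $x^*$ and the starting point is $x_0=0$. We put

$$z^*=z(x^*),\qquad z_0=z(x_0)=-c.$$

The vector $z^*$ contains both the solution $x^*=P_\Omega z^*$ and the multipliers $g(x^*)=x^*-z^*$. We therefore call the distance to $z^*$ the primal-dual error.

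**2.1. The class of algorithms.** A *query* consists of a convex quadratic function $Q$, possibly linear, and a nonempty set $S\subset\mathbb R^n$. The set is defined by any number of linear equations and at most $r$ linear inequalities. The *answer* is

$$x=\arg\min_{y\in S}\,[f(y)+Q(y)], \tag{2.1}$$

together with $f(x)$ and $g(x)$, all exact.

A *$(T,r)$-algorithm* is given $n$, $\kappa$, $c=g(x_0)$, a random seed, and $r$ bits of advice. The advice may be any function of $f$ and the seed, so it makes no difference if the bits are requested during the run. The algorithm makes $T$ adaptive queries and returns estimates $\hat x$ of $x^*$ and $\hat z$ of $z^*$. All its rules are Borel maps, and computation is free. We define

$$\mathcal E_n(T,r)=\inf\ \sup_{f\in\mathcal F(n,\kappa),\ z^*\ne z_0}\ \frac{(\mathbb E\|\hat z-z^*\|^2)^{1/2}}{\|z_0-z^*\|}, \tag{2.2}$$

where the infimum is over all $(T,r)$-algorithms.

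**2.2. Subspace directions and projected search.** When $S$ is a point, a query evaluates $f$ and $g$. Thus SLMQN, stopped after $T$ evaluations beyond the initial one, is a $(T,0)$-algorithm. This stays true if its active sets, its matrices and its steps in the active variables are computed from earlier answers in any other way.

Stronger operations are also covered.

- If $B$ is the set of inactive indices, the choice $Q=0$, $S=x_k+\operatorname{span}\{e_i:i\in B\}$ gives the exact reduced Newton step.
- The choice $S=\mathbb R^n$, $Q(y)=\frac12y^TDy-(b+c)^Ty$ gives $(G+D)^{-1}b$ for any positive semidefinite $D$. This includes interior point steps.
- The path $P_\Omega[x_k+\alpha d_k]$, $\alpha\ge0$, has at most $n$ segments. Advice of $\lceil\log_2n\rceil$ bits names the best segment. One query with two inequalities then completes an exact projected search.

Hence an SLMQN iteration with the exact reduced Hessian and an exact projected search costs two queries and $O(\log n)$ bits of advice.

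**2.3. A splitting algorithm.** The following method keeps a fraction $\varphi$ of the bounds in its subproblems. Let $R=2P_\Omega-I$.

**Algorithm 2.1.**

*Step 0.* Choose $\varphi\in[0,1)$, and set $\theta=(1-\varphi)/(1-\varphi q^2)$ and $k=0$. Put each index in $U_0$ independently with probability $1-\varphi$.

*Step 1.* Let $x_{k+1}$ minimize

$$f(x)+\tfrac12\sum_{i\in U_k}\big(x_i-R(z_k)_i\big)^2\quad\text{subject to}\quad 0\le x_i\le1,\ \ i\notin U_k.$$

Set $z_{k+1}=z(x_{k+1})$.

*Step 2.* Put each index $i$ in $U_{k+1}$ independently, with probability $\theta$ if $i\in U_k$ and $\theta(1-q^2)$ otherwise. Increase $k$ by one and return to Step 1.

*Remark.* For $\varphi=0$ this is the Peaceman–Rachford method, which solves equations with the single matrix $G+I$. Random blocks have been used in splitting methods before [3]. Here they select the bounds that are enforced.

## 3. Convergence analysis

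The Kuhn–Tucker conditions of (1.1)–(1.2) are $x^*=P_\Omega z^*$, or equivalently $x^*+g(x^*)=R(z^*)$. Every eigenvalue $\lambda$ of $G$ satisfies $|1-\lambda|\le q(1+\lambda)$. Therefore, for all $x$,

$$\|z(x)-z^*\|=\|(I-G)(x-x^*)\|\le q\|(I+G)(x-x^*)\|=q\|x+g(x)-R(z^*)\|. \tag{3.1}$$

The map $R$ acts on each coordinate separately, with Lipschitz constant one. We first record an error bound for use in Section 4.

**Lemma 3.1.** *For every $x$, both $\|z(x)-z^*\|$ and $\|x-x^*\|$ are at most $\sqrt\kappa\,\|x-P_\Omega z(x)\|$.*

*Proof.* Write $z=z(x)$ and $s=x-P_\Omega z$. Since $x+g(x)=R(z)+2s$, (3.1) gives $\|z-z^*\|\le q\|z-z^*\|+2q\|s\|$. Thus $\|z-z^*\|\le(\sqrt\kappa-1)\|s\|$. Finally, $\|x-x^*\|\le\|s\|+\|z-z^*\|$. □

**Theorem 3.2.** *Let $f\in\mathcal F(n,\kappa)$ and $T\ge1$, and let $z_T$ be computed by Algorithm 2.1.*

(i) *If $\varphi=0$, then*

$$\|z_T-z^*\|\le q^T\|z_0-z^*\|,\qquad \|P_\Omega z_T-x^*\|\le(\sqrt\kappa+1)q^{T+1}\|x_0-x^*\|.$$

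(ii) *If $\varphi>0$, then $\theta<1$ and*

$$\mathbb E\|z_T-z^*\|^2\le\frac{(\theta q^2)^T}{1-q^2}\|z_0-z^*\|^2.$$

*With probability at least $1-Te^{-2\varphi^2n}$, each of the $T$ subproblems has at most $4\varphi n$ inequalities.*

*Proof.* Let $s_k=z_k-z^*$, and let $\|\cdot\|_U$ be the norm of the components in $U$. By the optimality conditions in Step 1, the $i$-th component of $x_{k+1}+g(x_{k+1})$ is $R(z_k)_i$ for $i\in U_k$ and $R(z_{k+1})_i$ otherwise. So (3.1) gives

$$\|s_{k+1}\|_{U_k}^2+(1-q^2)\|s_{k+1}\|_{U_k^c}^2\le q^2\|s_k\|_{U_k}^2. \tag{3.2}$$

If $\varphi=0$, then $U_k^c$ is empty and the first bound in (i) follows. The second follows from $\|z_0-z^*\|\le(\sqrt\kappa-1)\|x_0-x^*\|$.

In general, the conditional expectation of $\|s_{k+1}\|^2_{U_{k+1}}$ in Step 2 is $\theta$ times the left side of (3.2). Hence

$$\mathbb E\|s_k\|_{U_k}^2\le(1-\varphi)(\theta q^2)^k\|s_0\|^2.$$

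One more use of (3.2), with $1-\varphi\le\theta$, proves the error bound in (ii).

Since $\theta(1-\varphi)+\theta(1-q^2)\varphi=1-\varphi$, the size of each $U_k^c$ is binomial with parameters $n$ and $\varphi$. By Hoeffding's inequality it exceeds $2\varphi n$ with probability at most $e^{-2\varphi^2n}$. □

## 4. The lower bound

We use three standard estimates. Let $X$ have independent components with mean zero and $|X_i|\le p^{-1/2}$. The Hoeffding and Hanson–Wright [15] inequalities give a constant $\nu_0=\nu_0(p)>0$ such that, for all $s>0$, nonzero vectors $y$ and nonzero matrices $M$,

$$\Pr(|y^TX|>s)\le2\exp(-\nu_0s^2/\|y\|^2), \tag{4.1}$$

$$\Pr(|X^TMX-\mathbb EX^TMX|>s)\le2\exp\big(-\nu_0\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big). \tag{4.2}$$

Let $Z$ be a symmetric $n\times n$ matrix with density $\omega(Z)$ proportional to $\exp(-n\|Z\|_F^2/(4\delta^2))$. Then (see [4])

$$\Pr(\|Z\|>3\delta)\le2e^{-n/4}. \tag{4.3}$$

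**4.1. Construction of the problems.** Fix $T$. The parameters are $\rho\in(0,q)$, an integer $m>T$, and $p,\delta\in(0,1/2)$. None of them depends on $n$. Put

$$a=\frac{1+\rho^2}{1-\rho^2},\qquad h=\frac{\rho}{1-\rho^2}.$$

Let $\Xi=(\xi_0,\zeta_0,\dots,\xi_m,\zeta_m)$ be an $n\times(2m+2)$ matrix. The entries of $\sqrt n\,\Xi$ are independent, and equal $\sqrt{(1-p)/p}$ with probability $p$ and $-\sqrt{p/(1-p)}$ otherwise. They have mean zero and variance one. For $0\le t\le m$ define

$$v_t=\xi_t-\zeta_t,\qquad w_t=\xi_t+\zeta_t,$$

$$A_t=aI-h\rho\,v_0v_0^T-h\sum_{j=0}^{t-1}\big(w_jv_{j+1}^T+v_{j+1}w_j^T\big),\qquad D_t=A_m-A_t.$$

With $Z$ as in (4.3) and independent of $\Xi$, the problem is

$$G=A_m+Z,\qquad c=-v_0. \tag{4.4}$$

The reason for this choice is as follows. For small $p$, the vector $w_t$ is close to the componentwise absolute value of $v_t$, and $Gw_t$ reveals $v_{t+1}$. The bounds therefore carry the solution along the whole chain. However, $\mathbb E\,v_tw_t^T=0$, so a linear map chosen before $v_t$ is known cannot turn $v_t$ into $w_t$. The matrix $Z$ conceals the small correlations that remain.

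Below, $C$ and $\nu$ denote large and small positive constants, which may change from line to line. They depend only on $\kappa,T,\rho,m,p,\delta$. Let

$$E_0=\{\|Z\|\le3\delta,\ \|\Xi^T\Xi-I\|\le\delta\}.$$

By (4.2) and (4.3), $\Pr(E_0)\ge1-Ce^{-\nu n}$. On $E_0$ we have $\|v_t\|,\|w_t\|\le2$ and

$$|x^T(A_t-aI)x|\le h\sum_{j=0}^m\big[(v_j^Tx)^2+(w_j^Tx)^2\big]=2h\|\Xi^Tx\|^2\le2h(1+\delta)\|x\|^2.$$

Let $\mathcal G$ be the open set of symmetric matrices with eigenvalues in $(\kappa^{-1/2},\kappa^{1/2})$. The numbers $a\pm2h=((1+\rho)/(1-\rho))^{\pm1}$ lie in this interval, because $\rho<q$. We may therefore take $\delta$ so small that

$$\text{on }E_0,\text{ every symmetric matrix within distance }\delta\text{ of some }A_t+Z\text{ is in }\mathcal G. \tag{4.5}$$

With $\rho$ fixed, we write $o(1)$ for a number or vector that can be made arbitrarily small by taking $m$ large, $p$ small, and then $\delta$ small. Such bounds are uniform on $E_0$ and over all sufficiently large $n$.

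**Lemma 4.1.** *On $E_0$,*

$$x^*=\sum_{t=0}^m\rho^t\xi_t+o(1),\qquad z^*-z_0=\sum_{t=1}^m\rho^tv_t+o(1).$$

*Proof.* Put $\bar x=\sum_{t=0}^m\rho^t\xi_t$ and $\bar g=\sum_{t=0}^m\rho^t\zeta_t$. Their norms are at most $2/(1-\rho)$. Both $v_t^T\bar x$ and $w_t^T\bar x$ tend to $\rho^t$ as $\delta\to0$. Using

$$1+h\rho=h/\rho,\qquad a=h\rho+h/\rho,$$

we obtain

$$g(\bar x)=\sum_{t=0}^m\rho^t\Big(a\xi_t-h\rho w_t-\frac h\rho v_t\Big)+h\rho^{m+1}w_m+o(1)=\bar g+o(1).$$

Let $\sigma=\sqrt{p/(1-p)}/(1-\rho)=o(1)$. Form $x'$ and $g'$ by adding $\sigma/\sqrt n$ to every component of $\bar x$ and $\bar g$. Then $g'\ge0$, and $x'\in\Omega$ for large $n$. Hence

$$\|x'-P_\Omega(x'-g')\|^2=\sum_i\min\{x_i',g_i'\}^2\le x'^Tg'=\bar x^T\bar g+o(1)=o(1).$$

It follows that $\bar x-P_\Omega z(\bar x)=o(1)$. Lemma 3.1 gives $x^*=\bar x+o(1)$ and $z^*=\bar x-\bar g+o(1)$. Since $z_0=v_0$, the proof is complete. □

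**4.2. The information in the answers.** In this subsection we fix a deterministic $(T,0)$-algorithm and assume $n>T$. Each $S$ is then an affine subspace. Let the columns of $Y$ be an orthonormal basis of its directions, and set

$$K(G)=Y\big(Y^T(G+\nabla^2Q)Y\big)^{-1}Y^T.$$

If $S$ is a point, then $K=0$ and empty determinants equal one. For $G\in\mathcal G$ we have $\|K(G)\|\le\sqrt\kappa$.

The answer $x(G)\in S$ is characterized by $Y^T(Gx+c+\nabla Q(x))=0$. Subtracting two such equations, for the same query and the same $c$, gives

$$x(G_2)=x(G_1)-K(G_1)(G_2-G_1)x(G_2). \tag{4.6}$$

Let $V_t$ be the span of the first $t$ answer points, and let $\Pi_t=\Pi_t(G)$ be the orthogonal projector onto $V_t^\perp$. Thus $\Pi_0=I$. Induction on the characterization above shows that, for fixed $c$, the matrices in $\mathcal G$ that give the same first $t$ answers as $G$ form the set

$$F_t=\mathcal G\cap\{G+M:\ M=M^T=\Pi_tM\Pi_t\}. \tag{4.7}$$

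The next lemma says that a low-rank change within these sets distorts volume by a factor independent of $n$.

**Lemma 4.2.** *Fix $c$, an index $t\le T$, and a symmetric matrix $D$ of rank at most $k$. Put $\Phi(G)=G-\Pi_t(G)D\Pi_t(G)$. For every Borel function $\psi\ge0$ that vanishes outside $\mathcal G$,*

$$\int_{\mathcal G}\psi(\Phi(G))\,dG\le\kappa^{kt}\int_{\mathcal G}\psi(G)\,dG.$$

*Proof.* In this proof let $G$ be uniformly distributed on $\mathcal G$. Call query $j$ informative if its answer is not in $V_{j-1}$. We claim that, given the first $t$ answers, the density of $G$ with respect to Lebesgue measure on $F_t$ is proportional to

$$\Delta_t(G)=\prod_{j\le t,\ j\text{ informative}}\det\big(Y_j^T(G+\nabla^2Q_j)Y_j\big). \tag{4.8}$$

This is clear for $t=0$. Assume it for $t-1$, and fix the first $t-1$ answers. They determine query $t$. Choose $G^\circ\in F_{t-1}$ and write

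$$\Pi=\Pi_{t-1},\qquad K=K(G^\circ),\qquad M=G-G^\circ.$$

If the new answer lies in $V_{t-1}$ for one matrix of $F_{t-1}$, then all matrices of $F_{t-1}$ give that same answer. In this case the conditional distribution does not change.

Otherwise $d=\Pi x(G)\ne0$ throughout $F_{t-1}$. Consider the smooth map $G\mapsto y=Mx(G)$ from $F_{t-1}$ to $V_{t-1}^\perp$. By (4.6),

$$x(G)=x(G^\circ)-Ky,\qquad Gx(G)=G^\circ x(G)+y.$$

So $y$ and the new answer determine each other, and the level sets of the map are the sets $F_t$. Differentiation gives

$$(I+MK)\dot y=\dot Md.$$

The linear map $\dot M\mapsto\dot Md$, on symmetric matrices supported on $V_{t-1}^\perp$, is onto $V_{t-1}^\perp$. Its normal Jacobian $J(d)$ is therefore positive, and it is constant on each level set.

The range of $MK$ lies in $V_{t-1}^\perp$. Hence the determinant of $I+MK$ on that space equals its determinant on $\mathbb R^n$, namely

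$$\det(I+MK)=\frac{\det(Y^T(G+\nabla^2Q)Y)}{\det(Y^T(G^\circ+\nabla^2Q)Y)}>0.$$

The normal Jacobian of $G\mapsto y$ is thus $J(d)/\det(I+MK)$. By the coarea formula [6, Section 3.4], the conditional density on a level set is proportional to the previous density divided by this Jacobian. This proves (4.8).

On each $F_t$, the map $\Phi$ is a translation parallel to $F_t$. Suppose that $G$ and $\Phi(G)$ both lie in $\mathcal G$. The two corresponding matrices in any factor of (4.8) differ in rank at most $k$, and each is at most $\kappa$ times the other. Hence $\Delta_t(G)\le\kappa^{kt}\Delta_t(\Phi(G))$, and

$$\int_{F_t}(\psi\circ\Phi)\,\Delta_t\le\kappa^{kt}\int_{F_t}\psi\,\Delta_t.$$

Dividing by $\int_{F_t}\Delta_t$ and averaging over the answers proves the lemma. □

We return to the distribution (4.4). The vectors that should remain hidden after $t$ queries are

$$\mathcal H_t=\{w_j:t\le j\le m\}\cup\{v_j:t<j\le m\}.$$

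These sets decrease with $t$, and $D_t$ is formed from vectors in $\mathcal H_t$. Given $0<\eta_0\le\dots\le\eta_T$, define

$$E_t=E_{t-1}\cap\{\|(I-\Pi_t)b\|\le\eta_t\ \text{ for all }b\in\mathcal H_t\},\qquad1\le t\le T.$$

**Lemma 4.3.** *Let $0\le t\le T$ and $8hm\eta_t\le\delta$. On $E_t$, the matrices $G-\Pi_tD_j\Pi_t$, $t\le j\le m$, lie in $\mathcal G$ and give the same first $t$ answers as $G$. Moreover, for every Borel set $\mathcal B$ of pairs whose second member is in $\mathcal G$,*

$$\Pr\big(E_t,\ (\Xi,\,G-\Pi_tD_t\Pi_t)\in\mathcal B\big)\le Ce^{C\eta_tn}\Pr\big((\Xi,\,A_t+Z)\in\mathcal B\big). \tag{4.9}$$

*Proof.* On $E_t$ we have $\|D_j(I-\Pi_t)\|\le4hm\eta_t$. Therefore

$$N_j=D_j-\Pi_tD_j\Pi_t=(I-\Pi_t)D_j+\Pi_tD_j(I-\Pi_t)$$

has norm at most $8hm\eta_t\le\delta$, and its rank is at most $4m$. Since $G-\Pi_tD_j\Pi_t=A_j+Z+N_j$, the first assertion follows from (4.5) and (4.7).

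On $E_t$ we also have

$$\|Z+N_t\|_F^2-\|Z\|_F^2\le4m\big(6\delta\|N_t\|+\|N_t\|^2\big)\le C\eta_t.$$

Condition on $\Xi$, which fixes $c$ and $D_t$, and let $\Phi$ be the map of Lemma 4.2 with $D=D_t$. The last inequality says that, on $E_t$,

$$\omega(G-A_m)\le e^{C\eta_tn}\,\omega(\Phi(G)-A_t).$$

Integrate this over the event on the left of (4.9). Then apply Lemma 4.2 with $k=2m$ and $\psi(G)=\omega(G-A_t)\mathbf 1_{\mathcal B}(\Xi,G)$. Averaging over $\Xi$ gives (4.9). □

We can now show that a query advances by at most one link.

**Lemma 4.4.** *Let $1\le t\le T$. If $\eta_t\le1/C$ and $\eta_{t-1}\le\eta_t/2$, then*

$$\Pr(E_{t-1}\setminus E_t)\le C\exp\big((C\eta_{t-1}-\nu\eta_t^2)n\big).$$

*Proof.* We work on $E_{t-1}$ and put

$$\Pi=\Pi_{t-1},\qquad G''=G-\Pi D_{t-1}\Pi,\qquad G'=G-\Pi D_t\Pi.$$

By Lemma 4.3, the matrices $G''$, $G'$ and $G$ lie in $\mathcal G$ and lead to the same query $t$. Let $d''$, $d'$ and $d$ be their answer points multiplied by $\Pi$, and let $L=\Pi K(G'')\Pi$. Since

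$$G'-G''=-h\Pi(w_{t-1}v_t^T+v_tw_{t-1}^T)\Pi,$$

two applications of (4.6) give

$$d'=d''+h(v_t^Td')Lw_{t-1}+h(w_{t-1}^Td')Lv_t, \tag{4.10}$$

$$d=d'-\Pi K(G)\Pi D_td'. \tag{4.11}$$

Both $d''$ and $L$ can be computed by running the algorithm on $(G'',c)$. For $0<\tau<1$, let $\mathcal B$ be the set of pairs $(\Xi,G'')$, with $G''\in\mathcal G$ and $\|w_{t-1}\|\le2$, for which at least one of the inequalities

$$|b^Td''|\le\tau\|d''\|,\qquad|b^TLw_{t-1}|\le\tau,\qquad|b^TLv_t|\le\tau\qquad(b\in\mathcal H_t) \tag{4.12}$$

fails.

Suppose that $G''$ is replaced by $A_{t-1}+Z$. Then $d''$, $L$ and $w_{t-1}$ depend only on $Z$ and on the $\xi_j,\zeta_j$ with $j<t$. Condition on these variables. The vectors $v_t$ and $b\in\mathcal H_t$ are independent of them. By (4.1), each of the first two inequalities in (4.12) fails with probability at most $2e^{-\nu\tau^2n}$.

For the third, note that $\mathbb E\,v_tb^T=0$. If $b\ne w_t$ this follows from independence. If $b=w_t$, it follows from

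$$\mathbb E(\xi_t-\zeta_t)(\xi_t+\zeta_t)^T=I/n-I/n=0.$$

Thus $n\,b^TLv_t$ is a quadratic form of mean zero in the remaining entries of $\sqrt n\,\Xi$. Its matrix $M$ satisfies $\|M\|\le C$ and $\|M\|_F^2\le Cn$. So (4.2) gives the same probability bound. By (4.9), for the actual $G''$,

$$\Pr\big(E_{t-1},\ \text{(4.12) fails}\big)\le C\exp\big((C\eta_{t-1}-\nu\tau^2)n\big). \tag{4.13}$$

Now assume (4.12). Equation (4.10) gives first $\|d''\|\le C\|d'\|$, and then $|b^Td'|\le C\tau\|d'\|$ for all $b\in\mathcal H_t$. Hence $\|D_td'\|\le C\tau\|d'\|$, and (4.11) yields $\|d-d'\|\le C\tau\|d'\|$. For small $\tau$ we conclude that

$$|b^Td|\le C_1\tau\|d\|\qquad(b\in\mathcal H_t)$$

with a constant $C_1$. Since $V_t$ is the orthogonal sum of $V_{t-1}$ and the span of $d$,

$$\|(I-\Pi_t)b\|\le\eta_{t-1}+C_1\tau.$$

This also holds when $d=0$. With $\tau=\eta_t/(2C_1)$ the event $E_t$ occurs, so (4.13) proves the lemma. □

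**4.3. The optimal rate.**

**Theorem 4.5.** *Let $\kappa>1$, $T\ge1$ and $\epsilon>0$. There exist $\gamma>0$ and $n_0$ such that, for each $n\ge n_0$, there is a probability distribution on $\mathcal F(n,\kappa)$ with the following property. For every $(T,r)$-algorithm with $r\le\gamma n$, the inequalities*

$$\|\hat z-z^*\|\ge(q^T-\epsilon)\|z_0-z^*\|,\qquad\|\hat x-x^*\|\ge(q^{T+1}-\epsilon)\|x_0-x^*\| \tag{4.14}$$

*hold with probability at least $1-e^{-\gamma n}$. Both initial errors are nonzero almost surely.*

*Proof.* First consider a deterministic $(T,0)$-algorithm. On $E_T$, its output is the same as its output for the matrix $G-\Pi_TD_T\Pi_T$. Its output for $A_T+Z$ is independent of the $\xi_j,\zeta_j$ with $j>T$. By (4.1) and (4.9), the inequalities

$$|b^T\hat x|\le\delta\|\hat x\|,\qquad|b^T(\hat z-z_0)|\le\delta\|\hat z-z_0\|\qquad(b=\xi_j,\zeta_j,\ \ T<j\le m) \tag{4.15}$$

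therefore hold on $E_T$, apart from an event of probability at most $C\exp((C\eta_T-\nu\delta^2)n)$.

Choose $\eta_T$ so small that this exponent is negative and Lemmas 4.3 and 4.4 apply. Then choose $\eta_{T-1},\dots,\eta_0$ in turn, with $\eta_{t-1}\le\eta_t/2$, so that all exponents in Lemma 4.4 are negative. These choices depend neither on $n$ nor on the algorithm. For some $\gamma_1>0$ we obtain

$$\Pr\big(E_0,\ \text{(4.15) fails}\big)\le Ce^{-\gamma_1n}. \tag{4.16}$$

Next we show that $E_0$ and (4.15) imply (4.14). Put $y=\sum_{t=T+1}^m\rho^tv_t$. By Lemma 4.1,

$$\|z^*-z_0\|^2=\frac{2\rho^2}{1-\rho^2}+o(1),$$

and both $\|y\|^2$ and $y^T(z^*-z_0)$ equal $2\rho^{2T+2}/(1-\rho^2)+o(1)$.

If $\|\hat z-z_0\|>2\|z^*-z_0\|$, the first inequality in (4.14) is immediate. Otherwise (4.15) gives $y^T(\hat z-z_0)=o(1)$, so that

$$\frac{\|\hat z-z^*\|}{\|z_0-z^*\|}\ge\frac{y^T(z^*-\hat z)}{\|y\|\,\|z_0-z^*\|}=\rho^T+o(1).$$

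The same argument applies to $\hat x$, with $y=\sum_{t=T+1}^m\rho^t\xi_t$ and $\|x^*\|^2=1/(1-\rho^2)+o(1)$. It gives the ratio $\rho^{T+1}+o(1)$.

We now fix $\rho$ close to $q$, and then $m,p,\delta$, so that these estimates imply (4.14) and both initial errors are positive. The required distribution is (4.4) conditioned on $E_0$.

Finally consider any $(T,r)$-algorithm, and fix its seed. By convexity, the answer (2.1) is unchanged if the inequalities active at that answer become equations and the others are deleted.

For each advice string and each sequence of $T$ subsets of $\{1,\dots,r\}$, form a $(T,0)$-algorithm as follows. It runs the given algorithm with that advice, and treats the listed subsets as the active inequalities of the successive queries. If a resulting affine set is empty, it uses $S=\{0\}$ instead. There are at most $2^{r(T+1)}$ such algorithms. For every $f$, one of them has the same output as the given algorithm.

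By (4.16), the conditional probability that (4.14) fails is therefore at most $C\,2^{r(T+1)}e^{-\gamma_1n}$. If $\gamma=\gamma_1/(T+3)$ and $r\le\gamma n$, this is below $e^{-\gamma n}$ for large $n$. Averaging over the seed completes the proof. □

**Corollary 4.6.** *Fix $\kappa>1$, and let $r_n$ be nonnegative integers. Then*

$$\lim_{n\to\infty}\mathcal E_n(T,r_n)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T\quad\text{for every }T\ge1$$

*if and only if $r_n/n\to0$.*

*Proof.* If $r_n/n\to0$, the limit follows from Theorems 3.2(i) and 4.5.

Otherwise $r_n\ge4\varphi n$ along a subsequence, for some $\varphi\in(0,1)$. Run Algorithm 2.1, and return $z_0$ if any subproblem would have more than $r_n$ inequalities. By Theorem 3.2(ii), along this subsequence

$$\limsup\mathcal E_n(T,r_n)^2\le\frac{\theta^Tq^{2T}}{1-q^2}.$$

The right side is less than $q^{2T}$ for large $T$. □

## 5. Discussion

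Theorem 4.5 sets a limit on the improvement proposed in [14]. Suppose that SLMQN is given exact reduced Hessians, exact projected searches, and any rule for the active variables based on earlier answers. For fixed $k$ and $\epsilon$ and all large $n$, there is still a problem in $\mathcal F(n,\kappa)$ with

$$\|x_k-x^*\|\ge(q^{2k+1}-\epsilon)\|x_0-x^*\|.$$

In the worst case over all dimensions, a new reduced matrix at every query does no better than repeated solves with $G+I$.

The results have three restrictions. First, they concern the limit $n\to\infty$. The proof takes $\eta_{t-1}$ of order $\eta_t^2$, so its values of $n_0$ and $1/\gamma$ grow very quickly with $T$, and it says nothing about the final rate on a fixed problem. Second, $G$ is a black box, so methods that read its entries or exploit its sparsity are not covered. Third, the constant is exact for the primal-dual error. For the error in $x$ alone the optimal rate is again $q$, but our two bounds differ by the factor $\sqrt\kappa+1$.

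We do not know whether the rate $q\sqrt{(1-\varphi)/(1-\varphi q^2)}$ of Algorithm 2.1 is optimal when a fixed fraction $\varphi>0$ of the bounds is kept.
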